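# Robustly Safe Sets Need Not Be Computable: A Limit on Recursive CBFs under State Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Control Barrier Functions (CBFs) produce subsets of a safe set that remain safe under state estimation errors, provided some Lie derivative $L_g^\gamma h$ is bounded away from zero. The construction leaves out the case where $\gamma$ is even and $L_g^\gamma h<0$. We show that in this case no algorithm can find a robustly safe set whenever one exists. Our systems have three states, one input, a trigonometric polynomial drift and the fixed CBF $h=1-z^2$, whose safe set is an unbounded slab. Controllers are memoryless and time-invariant, and errors are worst-case. Below error level 1, a linear feedback keeps the whole slab safe. For every integer $K\ge2$, we construct a system in which a smooth barrier certifies a subset against errors of size $K$. Yet at every level above 1, no computable feedback keeps even one state safe, no non-empty closed robustly safe set is computable, and no condition on the Lie derivatives of $h$ defines a non-empty robustly safe set. We also show that, for this class of systems, no algorithm approximates the largest tolerable error within any constant factor.

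## I. INTRODUCTION

A safety controller acts on an estimate of the state, so each input it selects has to be safe for many states at once. Control Barrier Functions (CBFs) [1] express safety as an inequality on the input. When the estimation error is large, the inequalities of the different candidate states may have no common solution.

One response is to tighten the inequality at the estimate [2], [3]. Another is to impose it on the whole uncertainty set [4], [5]. Recent work also uses backup controllers [6] and learned robustness terms [7]. These methods start from a given barrier or backup set, and [5] names continued feasibility along trajectories as an open problem.

Nanayakkara, Ames and Tabuada [8] address this problem by changing the set. Suppose a single-input system has $L_g^\gamma h$ bounded away from zero. Their *recursive CBFs* use the lower Lie derivatives of $h$ to cut out a subset on which a robustly safe input always exists. This works if $\gamma$ is odd, or if $\gamma$ is even and $L_g^\gamma h>0$. The remaining case includes the basic requirement of keeping an actuated variable between two limits. One could still hope for a richer recursion that finds a robustly safe subset in this case whenever one exists, perhaps at a reduced level of uncertainty.

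In this paper we show that there is no such procedure. We fix the CBF $h=1-z^2$ on $\mathbb R^3$, let the input act directly on $z$, and vary only the drift, a trigonometric polynomial with rational coefficients. For memoryless time-invariant feedback and any integer $K\ge2$, we prove the following.

- It is undecidable whether the largest tolerable error equals the trivial value 1 or is at least $K$ (Theorem 2).
- For one such drift, a smooth barrier tolerates errors of size $K$, but above level 1 every safe feedback and every non-empty closed robustly safe set is non-computable (Theorem 3). No recursion on the Lie derivatives of $h$, of any depth, gives a non-empty robustly safe set at these levels (Corollary 1).

Undecidability is familiar in control [9], and basins of attraction can be non-computable in a way that survives perturbation [10]. Topological obstructions to the existence of CBFs are given in [11]. In our systems a valid CBF is given and the problem with exact measurements is trivial, so the difficulty comes from state uncertainty alone. To our knowledge, results of this kind were not known for robustly safe sets.

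The proof borrows several ideas. Reading a memoryless policy as a truth assignment underlies Littman's NP-hardness theorem for finite systems [12]. Tilings were used in [13] for decentralized control, and periodic satisfiability is known to be undecidable [14]. We use Berger's theorem [15] and a variant of the non-computable tilings of Hanf and Myers [16], which we derive from [17], [18]. The new ingredient is a smooth periodic system in which estimation errors force every safe feedback, from every initial state, to encode a tiling.

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the maximum norm and $L_fh=\nabla h\,f$ for Lie derivatives. All proofs are given in the Appendix.

The state is $x=(y,z)=(y_1,y_2,z)\in\mathbb R^3$, and we call $y_2$ its *height*. The system and its safe set are

$$\dot x=f(x)+gu,\qquad g=(0,0,1)^\top,\qquad u\in\mathbb R,\tag{1}$$

$$\mathcal S=\{x:h(x)\ge0\},\qquad h(x)=1-z^2,\tag{2}$$

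where $f$ is locally Lipschitz and bounded on $\mathcal S$. A *rational trigonometric drift* of integer period $H$ has components that are finite rational combinations of $\cos(2\pi m^\top x/H)$ and $\sin(2\pi m^\top x/H)$, with $m\in\mathbb Z^3$.

Computability is meant in the usual sense [19]. A non-empty closed set is *computable* if its distance function is. A function on $\mathbb R^3$ is *computable on $\mathbb Z^3$* if an algorithm approximates its value at any integer point to any requested accuracy. Every computable function has this property.

### B. CBF Background

With unconstrained input, $h$ is a CBF if $L_gh=0$ implies $L_fh+\alpha(h)>0$ on $\mathcal S$, for some class $\mathcal K$ function $\alpha$. The function in (2) is a CBF for every drift, since $L_gh=0$ gives $z=0$, $L_fh=0$ and $h=1$.

Moreover $L_g^2h=-2$, so Assumption 1 of [8] holds with $\gamma=2$ and the excluded sign. The function $1-z^\gamma$ defines the same set, so our results apply to every even $\gamma$.

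### C. Measurement Uncertainty

A *feedback* is any function $k:\mathbb R^3\to\mathbb R$, with no regularity or bound assumed. An *estimate signal* $\hat x(\cdot)$ is a right-continuous, piecewise constant function with finitely many pieces on an interval $[0,t_1]$. It is *$d$-consistent from $x_0$* if the solution of (1) with $u=k(\hat x(t))$ and $x(0)=x_0$ satisfies $\|x(t)-\hat x(t)\|\le d$ on $[0,t_1]$.

**Definition 1.** A feedback $k$ *protects* $x_0$ at level $d$ if every $d$-consistent signal from $x_0$ gives a solution that stays in $\mathcal S$. A set $\mathcal C\subseteq\mathcal S$ is *robustly safe at level $d$* if, for some feedback, all such solutions starting in $\mathcal C$ stay in $\mathcal C$. We write $d^*(f)$ for the supremum of the levels at which a non-empty robustly safe set exists.

Signals can be concatenated, so a state reached from a protected state by a $d$-consistent signal is also protected. Definition 1 lets the set depend on the level, and thus asks less than [8], where one set serves all levels.

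**Definition 2.** A *smooth certificate at level $d$* consists of smooth functions $h_\star,k$ and a class $\mathcal K$ function $\alpha$ such that $\mathcal C=\{h_\star\ge0\}\subseteq\mathcal S$ has non-empty interior and

$$L_fh_\star(x)+L_gh_\star(x)k(\hat x)+\alpha(h_\star(x))>0\quad\text{whenever }x\in\mathcal C,\ \|x-\hat x\|\le d.\tag{3}$$

This is the strict form of the inequality used in [5], [8]. It makes $\mathcal C$ robustly safe, since $\dot h_\star>0$ wherever $h_\star=0$. Our positive statements provide smooth certificates. Our negative statements concern the weaker notions of Definition 1.

**Example 1.** Let $f$ be bounded. The barriers $z$, $-z$ and $z^2-1$ represent the three cases covered by [8]. For each, a constant input keeps a half-space safe at every level.

For (2) and $d<1$, take $k(\hat x)=-k_0\hat z$ with $k_0(1-d)>\sup_{\mathcal S}\|f\|$. On the face $z=1$ we have $\hat z\ge1-d$, so $\dot z<0$, and the other face is symmetric. Hence $\mathcal S$ is robustly safe at every level below 1, and $d^*(f)\ge1$. Above level 1, an estimate with $\hat z=0$ is consistent with both faces and this argument fails.

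### D. Tilings

A *tile set* $\tau=\{1,\dots,q\}$ is a finite set of unit squares with coloured edges. A *tiling* of a subset of $\mathbb Z^2$ assigns a tile to each cell so that adjacent edges match. No algorithm decides whether a given tile set tiles the plane [15].

A *cone* is a set $\Gamma=\{(n,j)\in\mathbb Z^2:|j-j_0|\le n-n_0\}$. Cones contain arbitrarily large squares. By compactness, a tile set that tiles a cone also tiles the plane.

## III. LIMITS OF RECURSIVE CONSTRUCTIONS

A memoryless feedback is a table of inputs indexed by estimates, and different trajectories consult the same entry. We will make $z$ leave the slab unless certain groups of entries satisfy a logical clause. Estimation errors will steer the state to any cell of a cone, so a safe table must satisfy all the clauses there simultaneously.

### A. General Results

**Theorem 1.** *From a tile set $\tau$ and an integer $K\ge2$ one can compute a rational trigonometric drift $f_\tau$ and a rational $\eta>0$ with the following properties. Let $f$ be locally Lipschitz with $\sup_{\mathcal S}\|f-f_\tau\|\le\eta$.*

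1. *If $\tau$ tiles the plane, then (1)–(2) has a smooth certificate at level $K$, with $|k|\le5$.*
2. *If a feedback $k$ protects some state at some level $d>1$, then $\tau$ tiles a cone. If $k$ is computable on $\mathbb Z^3$, this tiling can be chosen computable.*

The reduction therefore tolerates both a perturbation of the model and an arbitrarily large gap between the two levels.

**Theorem 2.** *Fix an integer $K\ge2$. No algorithm, given a rational trigonometric drift $f$ for which one of the following holds, decides which:*

1. *(1)–(2) has a smooth certificate at level $K$, so that $d^*(f)\ge K$;*
2. *no feedback protects any state at any level above 1, so that $d^*(f)=1$.*

*In particular, no algorithm approximates $d^*$ within a constant factor.*

Theorem 2 leaves room for a search that succeeds whenever a solution exists. To exclude this too, we need a tile set whose non-computability is already visible on cones.

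**Lemma 1.** *There is a tile set that tiles the plane but has no computable tiling of any cone.*

**Theorem 3.** *For every integer $K\ge2$ there is a rational trigonometric drift $f$, of some period $H$, for which (1)–(2) has a smooth certificate at level $K$, while at every level $d>1$:*

1. *no feedback that is computable on $\mathbb Z^3$ protects any state;*
2. *no non-empty closed robustly safe set is computable;*
3. *no non-empty robustly safe set is invariant under the translations $NH\mathbb Z^2\times\{0\}$, for any integer $N\ge1$.*

**Corollary 1.** *For this drift, let $J(x)$ list the values at $x$ of $h$ and of all its iterated Lie derivatives along $f$ and $g$. For any set $E$, the set $\{x\in\mathcal S:J(x)\in E\}$ is either empty or not robustly safe at any level above 1.*

The corollary covers recursive CBFs, high order CBFs and their combinations, of any depth and with arbitrary real parameters.

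**Remark 1.** For continuous feedbacks, the negative statements also hold if only smooth estimate signals are allowed. Indeed, let $1<d'<d$. A $d'$-consistent signal that drives the state out of $\mathcal S$ still does so after a sufficiently fine mollification, and the mollified signal is $d$-consistent.

### B. Encoding a Tiling

Fix $\tau$ and $K$, and set

$$\delta=\tfrac1{100},\quad c=\tfrac12+2\delta,\quad R=100K,\quad H=qR^2,\quad w(s)=4\cos(2\pi s/H).$$

Since $8\pi K/H<\delta$,

$$|w(s)-w(s')|\le\delta\quad\text{whenever }|s-s'|\le K.\tag{4}$$

Give the cell $(n,j)$ the base height $\beta(n,j)=qRn+Hj$ and the *sites*

$$p(n,j,i)=\big(n,\ \beta(n,j)+Ri\big)\in\mathbb Z^2,\qquad i=1,\dots,q.$$

Distinct sites are at least $R$ apart. Indeed, their heights are multiples of $R$, and equal heights force $i=i'$ and $n-n'=R(j'-j)$.

A *clause* is a list of sites with a sign $\sigma=\pm1$. The cell $(n,j)$ has the following clauses:

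- the sites $p(n,j,1),\dots,p(n,j,q)$, with sign $+1$;
- the sites $p(n,j,i),p(n+1,j,i')$, with sign $-1$, whenever tile $i'$ cannot lie to the right of tile $i$;
- the sites $p(n,j,i),p(n,j+1,i')$, with sign $-1$, whenever tile $i'$ cannot lie above tile $i$.

Each of these sites has first coordinate $n$ or $n+1$. Its height is $\beta(n,j)$ plus an *offset* in $[0,2H]$ that does not depend on the cell.

An assignment $\kappa$ of real numbers to sites *satisfies* a clause if $\sigma\kappa(p)>0$ for at least one of its sites. Suppose $\kappa$ satisfies the clauses of all cells in a cone. Then choosing in each cell any $i$ with $\kappa(p(n,j,i))>0$ tiles the cone. Conversely, a tiling of the plane gives an assignment satisfying all clauses, with value $\frac12$ at the sites of the chosen tiles and $-\frac12$ elsewhere.

### C. The Drift

The drift $f_\tau$ will approximate a smooth *nominal* drift $f_0$, for which (1) reads

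$$\dot y_1=1/T,\qquad \dot y_2=A(x),\qquad \dot z=-z+w(y_2)+V(x)+u.\tag{5}$$

Call the region $n\le y_1\le n+1$ *window $n$*. In its first and last quarters, $A=V=0$. Its middle half consists of the operations listed below, and $T$ is twice their total duration. We describe them using the time $T(y_1-n)$, which is a function of the state. The terms $A$ and $V$ vanish unless specified.

A *pulse* is an operation of duration $\varepsilon$. During a pulse, $\rho\ge0$ denotes a smooth function of time with integral 1 and support in the interior of the pulse.

**Stage 1 (scan).** Set $A=\dot\phi$. Here $\phi$ is smooth, vanishes near both ends of the stage, and satisfies $|\dot\phi|\le\frac14$. It rises to $5H$, descends monotonically to $-5H$, and returns to 0. Let $T_s$ be the duration of this stage.

**Stage 2 (jump).** Apply a pulse with $A=2H\rho\sin(\omega z)$, where $\omega=2He^{T_s}$.

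**Stage 3 (checks).** Perform one check for each clause of a cell. For a clause of sign $\sigma$, write $\zeta=\sigma z$. A *pulse of $W$* is a pulse with $V=\sigma\rho W(\zeta)$. A *move* is a pulse in which $A$ is a constant multiple of $\rho$. Offsets are measured from the height at the start of the stage. The check has three parts.

1. *Reset:* apply a pulse of $W=-7\zeta$.
2. For each site of the clause, *move* to its offset, *wait* for time $\ln\frac32$, and *latch* by a pulse of
$$W=-\Lambda\,\zeta\,(\zeta-\tfrac3{40})(\zeta-\tfrac12).$$
3. Move back to offset 0, and *test* by a pulse of
$$W=-4\,\psi(y_2-qRn)\,\theta(\zeta).$$

The functions $\psi$ and $\theta$ are smooth with values in $[0,1]$. The function $\psi$ is $H$-periodic, equals 1 within $\frac12$ of $H\mathbb Z$, and vanishes at distance 1 or more from $H\mathbb Z$. The function $\theta$ equals 1 for $\zeta\le\frac18$ and 0 for $\zeta\ge\frac14$.

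The latch field has attracting zeros at $0$ and $\frac12$. Choose $\Lambda$ so large that its time-one map sends $[-2,\frac1{20}]$ to within $\delta/2$ of 0, and $[\frac1{10},2]$ to within $\delta/2$ of $\frac12$. Let $\mu$ be a Lipschitz constant of the reset and latch fields on $[-2,2]$, and choose $\varepsilon$ so that

$$14\,\varepsilon e^{\mu}\le\delta/2,\qquad 28H\omega\varepsilon\le\tfrac18.\tag{6}$$

The field $f_0$ is smooth and $H$-periodic in $y_2$. It is $R$-periodic in $y_1$ because $qR^2=H$, and hence also $H$-periodic in $y_1$. We take all cutoff functions to be explicit, so that $f_0$ and its derivatives are computable from $\tau$ and $K$.

The scan forces a safe feedback to be bounded and to vary with the estimated height. This variation gives the estimation error a small influence on $z$, which the jump amplifies into a free choice of nearby cell. The checks then verify the clauses of that cell.

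**Remark 2.** The restriction to memoryless time-invariant feedback matters. In (5), a controller that knows $y_1$ exactly can apply $-w(\hat y_2)+\sigma/2$ during each check and $-w(\hat y_2)$ otherwise. By Lemma 2 below, this keeps $|z|\le c$ from the start of a window for every $\tau$. The restriction is the appropriate one for the certificates in [5], [8]: with a constant error bound, their sets of safe inputs depend only on $\hat x$.

## IV. CONCLUSION

Recursive CBFs handle three of the four combinations of the parity of $\gamma$ and the sign of $L_g^\gamma h$. In the fourth, already for a slab in $\mathbb R^3$ with periodic analytic drift, robustly safe sets can exist with a large margin while no closed one is computable. A synthesis method for this case must therefore restrict the drift, accept incompleteness, or go beyond memoryless time-invariant feedback. We make no claim about compact safe sets, two-state systems, or the level $d=1$ itself.

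## APPENDIX

### A. Supporting Lemmas

We write the last equation of (5) as $\dot z=-z+a+V$, where $a=w(y_2)+u$.

**Lemma 2.** *Consider one check of sign $\sigma$, with $a$ a piecewise continuous function of time.*

1. *Suppose $|z|\le2$ and $|a|\le12$ throughout, and $\psi=1$ during the test. Then $\sigma a>\delta$ at some time during some wait.*
2. *Suppose $|z|\le c$ initially and $|a|\le c$ throughout. Suppose also that $\psi=0$ during the test, or that $\sigma a\ge\frac12-2\delta$ throughout some wait. Then $|z|\le c$ throughout the check.*

*Proof.* In part 2, the interval $[-c,c]$ is invariant up to the test, because neither $-z+a$ nor the reset and latch fields point outward at its endpoints. So in both parts, $|z|\le2$ and $|-z+a|\le14$ up to the test.

By (6), a move changes $\zeta$ by at most $\delta/2$. By Grönwall's inequality, the result of a reset or latch is within $14\varepsilon e^\mu\le\delta/2$ of the time-one map of its field. Hence $|\zeta|\le2e^{-7}+\delta/2\le\delta$ after the reset, and $\zeta\ge-\delta$ after every latch. A wait sends $\zeta$ to $\frac23\zeta+\frac13\bar a$, where $\bar a$ is a weighted average of $\sigma a$.

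For part 1, suppose that $\sigma a\le\delta$ during all waits. If $\zeta\le\delta$ before a move, then $\zeta\le\frac43\delta<\frac1{20}$ after the wait, and $\zeta\le\delta$ after the latch. By induction, the test starts with $\zeta\le\frac32\delta$. During the test $\zeta\le2\delta<\frac18$, so $\theta=1$. The test therefore ends with $\zeta\le2\delta-4<-2$, a contradiction.

For part 2, it suffices to show that $V=0$ during the test. This is clear if $\psi=0$. Otherwise, the distinguished wait ends with

$$\zeta\ge-\delta+\tfrac13(\tfrac12-2\delta)=0.15,$$

so the next latch gives $\zeta\ge\frac12-\delta$. From such a value, the next move and wait give

$$\zeta\ge\tfrac23(\tfrac12-\tfrac32\delta)-\tfrac13c=0.15,$$

and the latch restores $\zeta\ge\frac12-\delta$. The test thus starts with $\zeta\ge\frac12-\frac32\delta$. While $\theta=0$, it changes $\zeta$ by at most $\delta/2$. Hence $\zeta>\frac14$ and $\theta=0$ throughout. ∎

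**Lemma 3.** *There are constants $\lambda\ge1$ and $G$, computable from $\tau$ and $K$, with the following property. If $\tau$ tiles the plane, then $f_0$ has a smooth certificate at level $K$ with $|k|\le5$ and $\alpha(r)=2\lambda r$. The left side of (3) is at least $2\delta^2/\lambda$, and $\|\nabla h_\star\|_1\le G$ on $\mathcal C$.*

*Proof.* **The feedback.** Let $\kappa$ satisfy all clauses and take the values $\pm\frac12$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ equal to 1 for $\|y\|\le1$ and to 0 for $\|y\|\ge2$. Set

$$k(\hat x)=-w(\hat y_2)+\sum_p\kappa(p)\,\chi\!\left(\frac{\hat y-p}{K+2}\right).$$

The summands have disjoint supports, so $|k|\le5$.

Let $\chi_1(y_1)\in[0,1]$ be smooth and 1-periodic, equal to 1 on all waits, and supported in the interior of Stage 3. Define

$$a_\pm(y)=\pm c\mp\chi_1(y_1)\sum_{p:\ \kappa(p)=\mp1/2}\chi(y-p).$$

Then $|a_\pm|\le c$. If $\chi(y-p)>0$ and $\|x-\hat x\|\le K$, then $\|\hat y-p\|\le K+2$, so $k(\hat x)+w(\hat y_2)=\kappa(p)$. In all cases $|k(\hat x)+w(\hat y_2)|\le\frac12$. Together with (4), this gives

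$$a_-(y)+\delta\le w(y_2)+k(\hat x)\le a_+(y)-\delta\quad\text{whenever }\|x-\hat x\|\le K.\tag{7}$$

**The boundary of the set.** We define functions $z_\pm(y)$ one window at a time. Before Stage 3, put $z_\pm=\pm c$. From then to the end of the window, $y$ moves independently of $z$, along paths that are vertical translates of one another. Along each path, solve

$$\dot{\tilde z}_\pm=-\tilde z_\pm+a_\pm(y)+V(y,\tilde z_\pm)$$

with initial value $\pm c$.

Suppose $\psi\ne0$ during the tests on a path in window $n$. Then the path starts within distance 1 of some height $\beta(n,j)$, and each wait takes place within distance 1 of the corresponding site. Each clause has a site with $\sigma\kappa(p)=\frac12$, and during that wait $\sigma a_\pm\ge\frac12-2\delta$. So part 2 of Lemma 2 applies to every check on every path. In the last quarter $V=0$, and we obtain $|\tilde z_\pm|\le c$ throughout.

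Now put $z_\pm=(1-\chi_2)\tilde z_\pm\pm\chi_2c$. Here $\chi_2(y_1)$ is smooth and non-decreasing, equals 0 until after Stage 3, and equals 1 near the end of the window. The functions $z_\pm$ are smooth on $\mathbb R^2$, take values in $[-c,c]$, and satisfy

$$L_{f_0}z_+\ge-z_++a_++V(y,z_+),\qquad L_{f_0}z_-\le-z_-+a_-+V(y,z_-).\tag{8}$$

Indeed, all four expressions vanish before Stage 3, and equality holds during it. In the last quarter, the blending adds $\dot\chi_2(\pm c-\tilde z_\pm)$, which has the required sign.

**The barrier.** Let $\lambda\ge1$ be a Lipschitz constant in $z$ of $-z+V$ on $\mathcal S$. By (7) and (8), the gap $D=z_+-z_-$ satisfies $\dot D\ge2\delta-\lambda|D|$ along each path. It starts at $2c$, so $D\ge2\delta/\lambda$ everywhere.

Set $h_+=z_+-z$, $h_-=z-z_-$ and $h_\star=h_+h_-$. Then $\mathcal C=\{z_-\le z\le z_+\}$ lies in $\mathcal S$ and has non-empty interior. On $\mathcal C$, with $u=k(\hat x)$ and $\|x-\hat x\|\le K$, (7) and (8) give $\dot h_\pm\ge\delta-\lambda h_\pm$. Therefore

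$$\dot h_\star+2\lambda h_\star\ge\delta(h_++h_-)=\delta D\ge2\delta^2/\lambda.$$

Finally, the derivatives of $a_\pm$ have computable bounds that do not depend on the tiling. The variational equation over one window then bounds $\nabla z_\pm$, which gives $G$. ∎

Let $M$ be a Lipschitz constant of $f_0$ on $\{|z|\le2\}$. Fix a rational $\eta_0>0$ with

$$G\eta_0\le\delta^2/\lambda,\qquad 2T\eta_0e^{2MT}\le\tfrac18.\tag{9}$$

In Lemmas 4–6, the *true* drift $f$ is locally Lipschitz and within $\eta_0$ of $f_0$ on $\mathcal S$. The word "protected" refers to $f$, a fixed feedback $k$ and a fixed level $d>1$. For $p\in\mathbb Z^2$ put

$$\kappa(p)=k(p,0)+w(p_2).\tag{10}$$

Let $x_0$ be a protected state with $|y_1-n|\le\frac18$. A *play* from $x_0$ is an estimate signal with values in $\{n,n+1\}\times\mathbb Z\times\{0\}$ such that the solution of the nominal system (5) from $x_0$, with $u=k(\hat x(t))$, satisfies

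$$y_1\le n+1,\qquad |z|\le2,\qquad\|y-\hat y\|\le\tfrac34.$$

**Lemma 4.** *In every play, the true solution under the same signal stays within $\frac18$ of the nominal solution and ends at a protected state. In particular, the nominal solution satisfies $|z|\le\frac98$.*

*Proof.* A play lasts less than $2T$. Since $g$ is constant, the input cancels from the difference of the two solutions. By Grönwall's inequality and (9), this difference is at most $\frac18$ while the true solution remains in $\mathcal S$. During that time the true estimation error is at most $\frac78$ in $y$ and at most 1 in $z$.

Suppose the true solution stays in $\mathcal S$ only up to a time before the end of the play. Since $d>1$, the signal is $d$-consistent on a slightly longer interval. Protection keeps the solution in $\mathcal S$ on that interval, a contradiction. So the whole signal is $d$-consistent, and the claims follow. ∎

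Thus a play never reaches $|z|=2$, and it can be continued to $y_1=n+1$ by any choice of such estimates that respects the bound $\frac34$. Unless stated otherwise we use the following *default rule*. Report $\hat y_1=n$ until $y_1=n+\frac34$, and $n+1$ afterwards. Hold $\hat y_2$ until it is $\frac34$ away from $y_2$, and then replace it by the integer nearest to $y_2$. Since $A$ is bounded, this rule switches finitely often. In the middle half of the window, both values of $\hat y_1$ are allowed.

**Lemma 5.** *Let $x_0$ be protected, with $|y_1-n|\le\frac18$ and height $s$, and let $|\beta(n,j)-s|\le2H$. Then $\kappa$ satisfies all clauses of the cell $(n,j)$, and $|k(p,0)|\le8$ at their sites. Moreover, some protected state has $|y_1-(n+1)|\le\frac18$ and height within $\frac14$ of $\beta(n,j)$.*

*Proof.* **Step 1: the feedback is bounded.** Let $n'\in\{n,n+1\}$, and let $m$ be an integer with $|m-s|\le5H-1$. The descending part of the scan spends at least 6 time units within $\frac34$ of height $m$. Consider a play that reports $(n',m,0)$ during this time.

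If $\kappa(n',m)>3+\delta$, then (4) gives $\dot z\ge-2+3=1$ for 6 time units, which contradicts $|z|\le2$. The other sign is symmetric. Hence

$$|\kappa(n',m)|\le3+\delta,\qquad|k(n',m,0)|\le8.\tag{11}$$

**Step 2: the errors select the cell.** Choose $m_0\in H\mathbb Z$ with $|m_0-s|\le H$. Since $w(m_0)=4$ and $w(m_0+H/2)=-4$, (11) gives

$$k(n,m_0,0)\le-1+\delta,\qquad k(n,m_0+H/2,0)\ge1-\delta.$$

So some integer $m\in[m_0,m_0+H/2)$ satisfies $k(n,m+1,0)-k(n,m,0)\ge2/H$.

Fix a time interval of length 2 during which the descending scan has $y_2\in[m+\frac14,m+\frac34]$. For $r\in[0,2]$, report $(n,m+1,0)$ during its first $r$ time units and $(n,m,0)$ during the rest. At all other times up to the end of the scan, use the same estimates for every $r$. This is allowed because $y$ does not yet depend on the input.

Let $Z(r)$ be the value of $z$ at the end of the scan. So far $V=0$ and the equation for $z$ is linear. Hence $Z$ is continuous and

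$$Z(2)-Z(0)\ge4e^{-T_s}/H=8/\omega.$$

Since $8>2\pi$, some $r$ satisfies $2H\sin(\omega Z(r))=\beta(n,j)-s$.

Continue this play through the jump. The height stays within $2H$ of $s$, so (11) gives $|\dot z|\le2+4+8=14$. By (6), the jump ends within $2H\omega\cdot14\varepsilon\le\frac18$ of $\beta(n,j)$.

**Step 3: the clauses hold.** Continue the play through Stage 3, reporting $(p,0)$ during the wait for each site $p$. All reported heights are within $4H+1$ of $s$. Thus (11) applies to them, and $|a|\le12$. Also, $\psi=1$ during every test.

During the wait for $p$, (4) gives $|a-\kappa(p)|\le\delta$. By part 1 of Lemma 2, every clause therefore has a site with $\sigma\kappa(p)>0$.

Finally, continue the play to $y_1=n+1$. Its nominal height there is within $\frac18$ of $\beta(n,j)$, and Lemma 4 provides the required protected state. ∎

**Lemma 6.** *From any protected state, some $d$-consistent signal leads to a state with integer $y_1$. For every protected state $x_0$ with integer $y_1$ there is a cone $\Gamma$, determined by $x_0$ independently of $k$, such that $\kappa$ satisfies the clauses of all its cells and $|k(p,0)|\le8$ at their sites.*

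*Proof.* Run the true system with $\hat z=0$, setting $\hat y=y$ initially and whenever $\|y-\hat y\|$ reaches $\frac12$. As in Lemma 4, the signal is $d$-consistent and the solution stays in $\mathcal S$. There $\dot y$ is bounded, and $\dot y_1\ge1/T-\eta_0>0$ by (9). So $y_1$ reaches an integer after finitely many switches.

Now let $x_0$ have $y_1=n_0$, and choose $j_0$ with $\beta(n_0,j_0)$ within $H$ of its height. Lemma 5 applies to the cell $(n_0,j_0)$. If $|j'-j|\le1$, then

$$|\beta(n+1,j')-\beta(n,j)|\le qR+H\le2H-\tfrac14.$$

Hence the protected state that Lemma 5 provides for $(n,j)$ lets us apply it again to $(n+1,j')$. Induction covers the cone with apex $(n_0,j_0)$. ∎

### B. Proofs of Main Theorems

**Proof of Theorem 1.** Multiply $f_0$ by a smooth cutoff in $z$ that equals 1 for $|z|\le2$ and 0 for $|z|\ge3$, and extend it $H$-periodically in $z$. The result is a computable periodic field with a computable Lipschitz bound, so its Fejér means converge uniformly at a computable rate. Rounding their coefficients gives a rational trigonometric drift $f_\tau$ within $\eta=\eta_0/2$ of $f_0$ on $\mathcal S$. Every $f$ in the statement is then within $\eta_0$ of $f_0$ on $\mathcal S$.

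For part 1, use the certificate of Lemma 3. Replacing $f_0$ by $f$ changes the left side of (3) by at most $G\eta_0\le\delta^2/\lambda$, so it stays positive.

For part 2, Lemma 6 gives a cone on which the assignment (10) satisfies all clauses. Choosing in each cell any $i$ with $\kappa(p(n,j,i))>0$ tiles this cone. If $k$ is computable on $\mathbb Z^3$, such an $i$ is found by approximating the $q$ values with increasing accuracy until one is certified positive. ∎

**Proof of Theorem 2.** If $\tau$ tiles the plane, $f_\tau$ satisfies the first alternative. Otherwise $\tau$ tiles no cone, and $f_\tau$ satisfies the second, by Theorem 1 and Example 1. An algorithm separating the two would contradict [15]. An approximation of $d^*$ within a factor $F$ would separate them for $K>F^2$. ∎

**Proof of Lemma 1.** A set of sequences is *effectively closed* if its complement is a computably enumerable union of cylinders. We use the following theorem ([17, Theorem 1]; see also [18]).

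> For every effectively closed, shift-invariant $X\subseteq\{0,1\}^{\mathbb Z}$ there is a tile set, with each tile labelled 0 or 1, such that the label sequences of the rows of its plane tilings are exactly the elements of $X$.

Let $P\subseteq\{0,1\}^{\mathbb N}$ be non-empty and effectively closed, with no computable element. The separating sets of two computably inseparable, computably enumerable sets form such a class. For $e\in P$ put $\nu(e)=\sum_{m\ge1}2e_m3^{-m}$.

Say that $\xi\in\{0,1\}^{\mathbb Z}$ *fits* $e$ if, for every $\ell$, the number of ones in each block of length $\ell$ is within 1 of $\ell\nu(e)$. Let $X$ be the set of sequences that fit some $e\in P$. It is shift-invariant. It is effectively closed, being the projection of an effectively closed set along Cantor space. It is non-empty, since $\xi_n=\lfloor(n+1)\nu(e)\rfloor-\lfloor n\nu(e)\rfloor$ fits $e$. Let $\tau$ be the corresponding tile set, which therefore tiles the plane.

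If $\xi$ fits $e$, any block of length $3^{m+1}$ determines $\nu(e)$ within $3^{-m-1}$. The intervals of the $m$-th stage of the middle-thirds Cantor set are at least $3^{-m}$ apart. Rounding the frequency of ones to the nearest such interval, with a fixed rule for ties, therefore recovers $e_m$. Call this decoding rule $D_m$.

In a plane tiling, $D_m$ has the same value at every position of a row. By compactness, there is $r_m\ge3^{m+1}$ such that, in every tiling of $[-r_m,r_m]^2$, the blocks starting at $(0,0)$ and $(1,0)$ have the same value of $D_m$. Exhaustive search computes such an $r_m$ from $m$.

Suppose a cone with apex $(n_0,j_0)$ has a computable tiling. The cone contains the square of radius $r$ centred at $(n,j_0)$ whenever $n\ge n_0+2r$. So $D_m$ has a constant value $e_m$ along row $j_0$ from column $n_0+2r_m$ onwards, and the sequence $e=(e_m)$ is computable. Translates of the tiling along this row have a subsequence converging to a plane tiling, in which the corresponding row decodes to $e$. Hence $e\in P$, a contradiction. ∎

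**Proof of Theorem 3.** Take $f=f_\tau$ with $\tau$ from Lemma 1. The certificate and part 1 follow from Theorem 1.

For part 2, suppose $\mathcal C$ is non-empty, closed, computable and robustly safe at level $d>1$. Call $u$ *admissible* at $\hat x$ if every solution segment with constant input $u$ that starts in $\mathcal C$ and lies in the open ball $\|x-\hat x\|<d$ ends in $\mathcal C$. Admissible inputs exist at every $\hat x$. Any feedback that selects admissible inputs makes $\mathcal C$ robustly safe at each level $d'\in(1,d)$.

By Lemma 6, $\mathcal C$ contains a state with integer $y_1$, and the resulting cone $\Gamma$ is the same for all these selections. Hence all admissible inputs at its sites lie in $[-8,8]$.

Call a site $p$ *forced* if every admissible input at $(p,0)$ exceeds $-w(p_2)$. Every cell of $\Gamma$ has a forced site, since otherwise some selection would violate its positive clause. For any fixed selection, $\kappa>0$ at all forced sites. Choosing one forced site in each cell therefore tiles $\Gamma$.

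It remains to find forced sites by an algorithm. The set $\mathcal C$ contains a computable dense sequence [19], and solutions of (1) are computable from the initial state and the constant input. An input is inadmissible exactly when a solution segment of rational duration, starting at a point of this sequence, lies in the open ball and ends at positive distance from $\mathcal C$. These conditions are open and can be confirmed with finite precision.

The inadmissible inputs at $(p,0)$ thus form a computably enumerable union of open intervals, uniformly in $p$. A site of $\Gamma$ is forced exactly when these intervals cover $[-8,-w(p_2)]$, and by compactness such a cover is detected in finite time. Searching the $q$ sites of each cell in parallel gives a computable tiling of $\Gamma$, contrary to Lemma 1.

For part 3, suppose $\mathcal C$ is non-empty, invariant under $\mathcal P=NH\mathbb Z^2\times\{0\}$, and robustly safe at level $d>1$ under $k$. Let $k'$ be the $\mathcal P$-periodic feedback that agrees with $k$ on $[0,NH)^2\times\mathbb R$. Since $f$ is $\mathcal P$-periodic, each solution segment under $k'$ with a constant consistent estimate is a $\mathcal P$-translate of such a segment under $k$. So $\mathcal C$ is robustly safe under $k'$.

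For $k'$, the value $\kappa(p(n,j,i))$ depends only on $i$ and on $(n,j)$ modulo $NH$. Choosing the least $i$ with $\kappa>0$ in each cell of the cone from Lemma 6 gives a tiling described by a finite table. This tiling is computable, again contrary to Lemma 1. ∎

**Proof of Corollary 1.** The data $f$, $g$ and $h$ are invariant under $H\mathbb Z^2\times\{0\}$. So are $J$ and the set $\{x\in\mathcal S:J(x)\in E\}$. Part 3 of Theorem 3 applies with $N=1$. ∎
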